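# A Short Proof of the Confident-Anchor Learning Bound for Multi-Source-Free Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source-free domain adaptation learns a target classifier from unlabeled target data and several pre-trained source models. Its confident pseudo labeling strategy is supported by a learning bound of Dong, Fang, Liu, Sun and Liu, who showed that the empirical risk on confident anchor points approximates the target risk. Their argument compares conditional label distributions across domains and then applies generalization theory to the target distribution conditioned on the anchors. We give a shorter proof that needs neither step. Markov's inequality on one source domain shows that few points fail to be anchors, and deleting few points barely changes a bounded average. Hoeffding's inequality completes the proof. The resulting bound has a faster rate, an absolute constant and an optimal bias term. The same argument gives a bound that is uniform over a hypothesis space of finite Natarajan dimension.

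## 1 Introduction

Multi-Source-Free Domain Adaptation (MSFDA) [1, 3] transfers knowledge from several source domains when only their trained models are available. A common strategy keeps the target data on which some source model is confident and trains on the resulting pseudo labels. However, these data form a biased sample of the target domain, even when all their pseudo labels are correct.

Dong *et al.* [3, Theorem 3] control this bias. Their proof has two stages. The first, in eight steps, transfers the $\ell_1$ risk of a source model to the target domain through a comparison of conditional label distributions, and deduces a lower bound on the number of anchors. The second, in seven steps, passes to infinite sample size, conditions the target distribution on the anchor set, estimates its distance to the target, and applies a generalization bound at a random sample size.

We shorten both stages. In the first, we apply Markov's inequality *before* changing domains. Only the probability of one event then has to be transferred, and this is what total variation distance measures. In the second, we compare the anchors with the *whole target sample*, equipped with its unobserved true labels. This sample is i.i.d. and has a fixed size. The contributions of this paper are as follows:

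• We prove the learning bound of [3], including the anchor count on which it rests, from the inequalities of Markov and Hoeffding alone. No result of [3] is used.

• For $m$ target data, the proof improves the rate from $(\eta m)^{-(1-b)/2}$ to $m^{-1/2}$, replaces the unspecified constant by $\sqrt2$, and gives a bias term that cannot be lowered.

• Replacing one use of Hoeffding's inequality by the textbook bound for supervised learning makes the result uniform over the hypothesis space.

## 2 Related Work

**Multi-Source-Free Domain Adaptation** was analyzed by Ahmed *et al.* [1] for targets that are mixtures of the sources. The closest work to ours is [3], which is the origin of the setting, the assumptions and the theorem proved here. We keep two observations from its proof: some source is likely to be close to the target, and a small $\ell_1$ error forces a large margin. Shen *et al.* [10] and Pei *et al.* [8] later bounded the generalization gap by a Kullback-Leibler divergence between the pseudo-labeled and target distributions, plus a complexity term. Those bounds retain the divergence and do not estimate the number of anchors from the source accuracy. We know of no other proof of the bound in [3].

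**Distribution Shift and Missing Data** supply our tools, all of which are classical. Transfer under total variation distance appears in Ben-David *et al.* [2]. The fact that missing observations move a bounded mean by at most their proportion times its range underlies the worst-case bounds of Manski [5]. Our contribution is to arrange these facts so that the conditional distributions in [3] become unnecessary.

## 3 Problem Setting

We follow the notation of [3]. A domain is a distribution on $\mathcal X\times[K]$, where $K\ge2$. Each source domain $P^i_{XY}$, $i\in[n]$, comes with a predictor $\boldsymbol h^i$ whose values are probability vectors in $\mathbb R^K$ and which is $\epsilon$-accurate:

$$\mathbb E_{(\mathbf x,y)\sim P^i_{XY}}\|\boldsymbol h^i(\mathbf x)-\boldsymbol\Phi(y)\|_{\ell_1}<\epsilon .$$

Here $\boldsymbol\Phi(y)$ is the one-hot vector of $y$. Given the target domain $P^t_{XY}$, the pairs $(\mathbf x^j,y^j)$, $j\in[m]$, are drawn i.i.d. from it, independently of the sources and their predictors. Only the $\mathbf x^j$ are observed. For a hypothesis space $\mathcal H$ of maps $\mathcal X\to\mathbb R^K$ and a loss $\ell$ with values in $[0,M]$, the target risk is

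$$\mathcal L_t(\boldsymbol h)=\mathbb E_{(\mathbf x,y)\sim P^t_{XY}}\,\ell(\boldsymbol h(\mathbf x),\boldsymbol\Phi(y)).$$

Fix $\tau\in(0,1)$. A predictor $\boldsymbol h^i$ is a *$\tau$-anchor predictor* for $\mathbf x$ if some class $k$ satisfies $h^i_k(\mathbf x)-h^i_c(\mathbf x)\ge\tau$ for all $c\ne k$. The set $A_\tau$ of *$\tau$-anchor points* consists of the points that have such a predictor. The pseudo label $\hat y(\mathbf x)$ is the class receiving the largest score from these predictors, with ties broken by a fixed rule. With $S=\{j\in[m]:\mathbf x^j\in A_\tau\}$, the empirical anchor risk is

$$\widehat{\mathcal L}^\tau_s(\boldsymbol h)=\frac1{|S|}\sum_{j\in S}\ell\big(\boldsymbol h(\mathbf x^j),\boldsymbol\Phi(\hat y(\mathbf x^j))\big).$$

We use $d_{\rm TV}(P,Q)=\sup_B|P(B)-Q(B)|$. The theorems therefore also hold for the convention that is twice as large. All sets and suprema are assumed measurable.

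## 4 Theoretical Analysis

The following assumptions are those of [3]. As there, probabilities refer to the sources and the target sample, with the target domain held fixed.

**Assumption 1 (Meta Assumption.)** *The target domain and the $n$ source domains are independent draws from one distribution $\mathcal P$ over domains.*

**Assumption 2 (Regular Domain.)** *For every $\sigma>0$, the number $p_\sigma=\mathcal P\{P:d_{\rm TV}(P,P^t_{XY})<\sigma\}$ is positive.*

**Assumption 3 ($\tau$-Anchor Point Assumption.)** *Anchors are labeled correctly: under $P^t_{XY}$, almost surely, $\mathbf x\in A_\tau$ implies $\hat y(\mathbf x)=y$.*

Fix $\sigma>0$ and $\delta\in(0,1)$, and write

$$q=\sigma+\frac{\epsilon}{1-\tau},\qquad r=\sqrt{\frac{\log(2/\delta)}{2m}}.$$

The sample size condition of [3] is that, for some $\eta>0$,

$$(1-\eta)(1-\tau)>\epsilon+2\sigma+2\sqrt{\frac{\log(2m/\delta)}{2m}}.\tag{1}$$

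That paper also assumes $m\ge n$ and deterministic target labels everywhere. Neither is needed below. We first count the anchors, recovering [3, Theorem 2].

**Theorem 1** *Under Assumptions 1 and 2, with probability at least $1-\delta-(1-p_\sigma)^n$, we have $|S|/m\ge1-q-r$. If Eq. (1) holds, this implies $|S|>\eta m$.*

The next theorem is the learning bound.

**Theorem 2** *Suppose that Assumptions 1–3 and Eq. (1) hold, and let $\boldsymbol h\in\mathcal H$. With probability at least $1-2\delta-(1-p_\sigma)^n$, the set $S$ is nonempty and*

$$\big|\mathcal L_t(\boldsymbol h)-\widehat{\mathcal L}^\tau_s(\boldsymbol h)\big|\le M(q+2r).\tag{2}$$

*In particular, for every $b\in(0,1)$ and with $C=\sqrt2$,*

$$\big|\mathcal L_t(\boldsymbol h)-\widehat{\mathcal L}^\tau_s(\boldsymbol h)\big|\le MC\sqrt{\frac{\log(2/\delta)}{\eta^{1-b}m^{1-b}}}+M\frac{2\sigma+\epsilon}{1-\tau-2\sigma-\epsilon}.\tag{3}$$

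Eq. (3) is the conclusion of [3, Theorem 3], where it is stated with an unspecified constant $C(b,K)$, the smaller probability $1-2\delta-2(1-p_\sigma)^n$, and the further assumption that $\mathcal H$ has finite Natarajan dimension.

That statement fixes $\boldsymbol h$ before the probability, but its dimension assumption suggests a bound for all $\boldsymbol h$ at once. We prove this version too, in the usual setting of Natarajan theory. Each $\boldsymbol h$ induces a classifier $\mathbf x\mapsto\arg\max_k h_k(\mathbf x)$, with ties broken by a fixed rule, and the loss depends only on the predicted and true classes. The *Natarajan dimension* of these classifiers is the largest size of a set $D\subset\mathcal X$ for which two labels can be chosen at each point so that all $2^{|D|}$ resulting labelings are realized.

**Theorem 3** *Suppose that Assumptions 1–3 and Eq. (1) hold, the loss depends only on the predicted and true classes, and the induced classifiers have Natarajan dimension $d<\infty$. With probability at least $1-2\delta-(1-p_\sigma)^n$, the set $S$ is nonempty and*

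$$\sup_{\boldsymbol h\in\mathcal H}\big|\mathcal L_t(\boldsymbol h)-\widehat{\mathcal L}^\tau_s(\boldsymbol h)\big|\le M\Big(q+2r+\sqrt{\frac{8d\log(mK^2)}{m}}\Big).\tag{4}$$

*In particular, Eq. (3) holds for all $\boldsymbol h\in\mathcal H$ simultaneously, with $C=\sqrt2+\sqrt{12d\,(2\log K+1/b)}$.*

The last step of the proof in [3] likewise absorbs $d$ into the constant. Section A.4 shows that a uniform bound is false if this dependence is removed, or if arbitrary losses on the score vectors are allowed.

**Summary of Theoretical Analysis:** In Eq. (2), $q$ bounds the target mass outside the anchor set. One copy of $r$ is the sampling error of that mass, and the other is the sampling error of ordinary supervised learning. The number of sources enters only through the probability $(1-p_\sigma)^n$ that none is close to the target.

## 5 Conclusion and Future Work

This paper derives the confident-anchor learning bound by bounding the probability of one event and comparing two averages. The proof also sharpens the bound and accounts for each of its terms. It relies, as the original does, on the correctness of the anchor labels. Finding conditions for this that can be checked from unlabeled target data is a natural next problem.

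## A Supplementary Material

Sections A.1 and A.2 contain the entire proof of the learning bound. They use Hoeffding's inequality [4] in the following form: the average of $m$ i.i.d. variables in $[0,1]$ is within $r$ of its expectation with probability at least $1-2e^{-2mr^2}=1-\delta$.

### A.1 Proof for Theorem 1

**Step 1.** With probability $1-(1-p_\sigma)^n$, some source $i$ satisfies $d_{\rm TV}(P^i_{XY},P^t_{XY})<\sigma$. Condition on such a realization of the sources and on their predictors, so that $A_\tau$ is fixed.

If $\mathbf x\notin A_\tau$, then for every label $y$ there is a class $c\ne y$ with $h^i_y(\mathbf x)-h^i_c(\mathbf x)<\tau$. Hence

$$\|\boldsymbol h^i(\mathbf x)-\boldsymbol\Phi(y)\|_{\ell_1}\ge1-h^i_y(\mathbf x)+h^i_c(\mathbf x)>1-\tau .$$

By the definition of $d_{\rm TV}$ and Markov's inequality on source $i$,

$$P^t_X(A_\tau^c)\le\sigma+P^i_X(A_\tau^c)\le\sigma+\frac{\epsilon}{1-\tau}=q .$$

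**Step 2.** Hoeffding's inequality for the indicators of $\mathbf x^j\notin A_\tau$ gives $1-|S|/m\le q+r$ with conditional probability at least $1-\delta$. This proves the first claim. Dividing Eq. (1) by $1-\tau$ gives $1-\eta>q+r$, which proves the second. ∎

### A.2 Proof for Theorem 2

**Step 1.** Let $\ell_j=\ell(\boldsymbol h(\mathbf x^j),\boldsymbol\Phi(y^j))\in[0,M]$, and let $\widehat{\mathcal L}_t(\boldsymbol h)$ be the average of all $m$ of these numbers. On the event of Theorem 1, $S$ is nonempty, and by Assumption 3, $\widehat{\mathcal L}^\tau_s(\boldsymbol h)$ is their average over $S$. Therefore, for every $\boldsymbol h$ at once,

$$\big|\widehat{\mathcal L}_t(\boldsymbol h)-\widehat{\mathcal L}^\tau_s(\boldsymbol h)\big|=\frac1m\Big|\sum_{j\notin S}\big(\ell_j-\widehat{\mathcal L}^\tau_s(\boldsymbol h)\big)\Big|\le M\Big(1-\frac{|S|}m\Big)\le M(q+r).\tag{5}$$

**Step 2.** For the given $\boldsymbol h$, Hoeffding's inequality gives $|\mathcal L_t(\boldsymbol h)-\widehat{\mathcal L}_t(\boldsymbol h)|\le Mr$ with probability at least $1-\delta$. Adding this to Eq. (5) and taking a union bound proves Eq. (2).

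Finally, Eq. (1) forces $\eta<1$ and $1-\tau>2\sigma+\epsilon$. Thus

$$2r\le\sqrt2\,\sqrt{\frac{\log(2/\delta)}{(\eta m)^{1-b}}},\qquad q\le\frac{2\sigma+\epsilon}{1-\tau-2\sigma-\epsilon},$$

and Eq. (3) follows. ∎

### A.3 Proof for Theorem 3

Eq. (5) is already uniform in $\boldsymbol h$, so only Step 2 changes. We use two standard facts from supervised learning, where [3] also appeals to Natarajan theory.

(a) *Natarajan's lemma* ([7]; [9, Lemma 29.4]). A class of maps into $[K]$ with Natarajan dimension $d$ realizes at most $(mK^2)^d$ labelings of any $m$ points.

(b) *Growth function bound.* Suppose that a class $\mathcal G$ of $[0,1]$-valued functions realizes at most $N$ value vectors on any $m$ points. For an i.i.d. sample $z_1,\dots,z_m$, with probability at least $1-\delta$,

$$\sup_{g\in\mathcal G}\Big|\mathbb E g-\frac1m\sum_{j=1}^m g(z_j)\Big|\le\sqrt{\frac{8\log N}{m}}+r .$$

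This is the Rademacher bound [6, Theorem 3.3] with Massart's lemma [6, Theorem 3.7], applied to $\mathcal G$ and $1-\mathcal G$ with failure probability $\delta/2$ each.

**Step 1.** By (a), the functions $(\mathbf x,y)\mapsto\ell(\boldsymbol h(\mathbf x),\boldsymbol\Phi(y))/M$ satisfy the hypothesis of (b) with $N=(mK^2)^d$. Adding the resulting bound on $|\mathcal L_t-\widehat{\mathcal L}_t|$ to Eq. (5) and taking a union bound proves Eq. (4).

**Step 2.** We have $\log(mK^2)\le(2\log K+1/b)\,m^b$ and $8\le12\log(2/\delta)$. Since $\eta<1$,

$$\frac{8d\log(mK^2)}{m}\le12d\,(2\log K+1/b)\,\frac{\log(2/\delta)}{(\eta m)^{1-b}} .$$

Together with the last display of Section A.2, this gives Eq. (3) with the stated constant. ∎

### A.4 Analysis about Sharpness

These examples are not needed for the proofs. In all of them $K=2$, $M=1$, $\delta<1/2$, and the true label is always 1.

**The Bias Term:** Suppose $q<1$. Choose $0<s<\epsilon/(1-\tau)$ and $0<\sigma'<\sigma$, and then $\tau'\in(0,\tau)$ with $s(1-\tau')<\epsilon$. On $\mathcal X=\{u,v\}$, let the domains $P$ and $Q$ give $v$ mass $s$ and $s+\sigma'$, respectively. Take $Q$ as the target, and let $\mathcal P$ give mass $1-\gamma$ to $P$ and $\gamma$ to $Q$, so that $p_\sigma=1$.

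A source equal to $Q$ receives the perfect predictor. A source equal to $P$ receives the predictor with values $(1,0)$ at $u$ and $\big(\frac{1+\tau'}2,\frac{1-\tau'}2\big)$ at $v$, whose $\ell_1$ risk is $s(1-\tau')<\epsilon$. Assumptions 1–3 hold.

With probability $(1-\gamma)^n(1-(s+\sigma')^m)$, all sources equal $P$ and $S$ is nonempty. Then $A_\tau=\{u\}$, and a hypothesis that errs only at $v$ has gap $s+\sigma'$ under the 0–1 loss. This probability is close to 1 for small $\gamma$ and large $m$, and $s+\sigma'$ can be arbitrarily close to $q$. Hence $q$ cannot be lowered in Eq. (2).

**The Conditions for Uniformity:** Let all domains coincide and all source predictors be perfect. Take $\tau=\eta=1/2$ and small $\sigma,\epsilon$. Every point is an anchor, and for fixed $C$ and large $m$, Eq. (1) holds and the right side of Eq. (3) is below $1/2$.

First, let the marginal be uniform on $2m$ points, and take all binary classifiers with the 0–1 loss. The classifier that is correct exactly on the sample has gap at least $1/2$. So a uniform constant must depend on $d$.

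Second, let the marginal be uniform on $[0,1]$. Assign distinct numbers $a_F\in(0,1/4)$ to the finite sets $F\subset[0,1]$, and put

$$\boldsymbol h_F(x)=(1-w,w),\qquad w=a_F+\tfrac14\mathbf 1[x\notin F].$$

All these hypotheses predict class 1, so $d=0$. No two agree at any point, so the dimension is 1 even if score vectors are treated as labels. For the loss $\mathbf 1[w>1/4]$, taking $F$ to be the sample gives gap 1. So finite Natarajan dimension cannot give a uniform bound for arbitrary losses on scores. Theorem 2 covers such losses for each fixed hypothesis.
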